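\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\lo}[1]{\|#1\|_0}
\newcommand{\A}{\mathbf{A}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}

\title{The exact sparsity threshold for the permutation problem\\ in multichannel filter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the mixing filters of $N$ sources are estimated frequency by frequency, the order of the sources is lost in every bin. Benichoux, Sudhakar, Bimbot and Gribonval proved that $\ell^0$ minimization restores it if the filter length $L$ is prime and each filter has at most about $2L/N^2$ nonzero taps. We prove that, for every length $L$ with smallest prime factor $q$, it is enough that each channel has at most $\lceil q/2\rceil$ nonzero taps in total, however they are shared among the sources. This threshold does not depend on $N$, and it is exact for every $L$ as soon as there are two sources and two channels. For prime $L$ it allows $L/(2N)$ taps per filter, and a construction on a finite conic shows that no bound valid for all large primes can allow $(1+\epsilon)L/N$. For random coefficients, we characterize the supports for which the problem is well posed, which settles a conjecture of the same authors.
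\end{abstract}

\noindent\textbf{Key-words:} sparse filter, convolutive blind source separation, permutation ambiguity, $\ell^0$ minimization, uncertainty principle, finite conic.

\section{Introduction}

The Fourier transform turns a convolutive mixture into a family of instantaneous mixtures, one per frequency. These can be treated separately, but each of them returns the sources in an order of its own. Aligning these orders is the frequency permutation problem, and it cannot be solved without a model of the sources or of the filters.

When propagation follows a small number of paths, the filters are sparse in time, and it is natural to select the alignment that yields the sparsest filters. Benichoux, Sudhakar, Bimbot and Gribonval~\cite{BSBG,BSBG2} gave a sufficient condition for this rule to be correct. This paper determines exactly how many paths per sensor the rule tolerates.

\subsection{Problem formulation and notations}

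We consider $M\geq1$ channels, $N\geq2$ sources and an $M\times N$ matrix $\A=(a_{ij})$ of filters $a_{ij}\in\C^L$, with $L\geq2$. Rows correspond to channels and columns to sources. Times and frequencies belong to $\Z_L=\Z/L\Z$, and
\[
\F u[\omega]:=\sum_{t\in\Z_L}u[t]\,e^{-2\pi\mathrm{i}\omega t/L}.
\]
Throughout the paper, \emph{$q$ is the smallest prime factor of $L$}.

The number of nonzero coefficients, or taps, of a filter $u$ is $\lo{u}$, and $u$ is $k$-sparse if $\lo u\leq k$. We count the taps and the nonzero filters of channel $i$ by
\[
K_i:=\sum_j\lo{a_{ij}},\qquad \nu_i:=\sharp\{j:a_{ij}\neq0\},
\]
and we set $\lo{\A}:=\sum_iK_i$.

\subsection{The permutation ambiguity}

As in~\cite{BSBG}, the scaling ambiguity is supposed to be resolved. A matrix of filters $\tA$ \emph{matches} $\A$ on $\Omega\subset\Z_L$ if there are permutations $\sigma_\omega\in\mathfrak S_N$ such that
\begin{equation}\label{eq:match}
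\F\ta_{ij}[\omega]=\F a_{i\sigma_\omega(j)}[\omega]\qquad\text{for all $i$, $j$ and all $\omega\in\Omega$}.
\end{equation}
We write $\tA\equiv\A$ if the two matrices have the same columns up to order.

\begin{definition}
The matrix $\A$ is \emph{identifiable from $\Omega$} if $\lo{\tA}>\lo{\A}$ for every $\tA\not\equiv\A$ that matches $\A$ on $\Omega$.
\end{definition}

When $\Omega$ is not mentioned, it is the whole of $\Z_L$. Thus $\A$ is identifiable when it is the only minimizer of the $\ell^0$ pseudo-norm over all frequency permutations, up to the order of its columns.

\subsection{Known guarantees based on sparsity}

The main theorem of~\cite{BSBG} (Theorem~2 there) states that, for prime $L$, a matrix of $k$-sparse filters is identifiable if
\begin{equation}\label{eq:old}
\frac kL\leq\alpha(N):=
\begin{cases}
2/(N(N+2))&\text{for even $N$},\\
2/(N+1)^2&\text{for odd $N$}.
\end{cases}
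\end{equation}
Its proof combines Tao's uncertainty principle~\cite{Tao} with Hall's marriage theorem. The same paper shows that $1$-sparse filters may fail to be identifiable when $L$ is even. It also conjectures that random filters are identifiable with probability $1-O(L^{-\beta})$ when $k<c(\beta)L/\log L$.

The closest later work known to us is that of Koka, Tsakiris, Muma and B\'ejar Haro~\cite{Koka1,Koka2} on cross-channel unlabeled sensing, which in our notations is the case $M=1$. They consider $N$ distinct signals, where each signal and its competitor lie in a given subspace. Under a rank condition, they prove uniqueness when the number of samples is at least $N$ times the largest dimension of a sum of two of these subspaces~\cite[Theorem~1 and Corollary~2]{Koka2}. For prime $L$ and $k$-sparse filters, their condition holds when $2kN\leq L$. The rate $1/(2N)$ therefore already appears there, for one channel and for competitors that are constrained filter by filter. In the problem of~\cite{BSBG}, a competitor may spend on one filter the taps that it saves on another, and the channels have to be aligned with each other.

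\subsection{Main results}

Our main result (Theorem~\ref{th:main}) holds for all $L$, $M$ and $N$. It gives identifiability whenever $K_i\leq\lceil q/2\rceil$ in every channel. For $M\geq2$ this bound cannot be raised by a single tap (Theorem~\ref{th:exact}). In the setting of~\eqref{eq:old}, it replaces $\alpha(N)$ with $1/(2N)$, a gain by a factor of at least $(N+2)/4$, and we show that the order $1/N$ is optimal (Theorem~\ref{th:perfilter}). We also treat incomplete sets of frequencies (Theorem~\ref{th:partial}) and random filters (Theorem~\ref{th:random}).

\subsection{Structure of the paper}

Section~\ref{sec:theory} states the worst-case guarantees, and Section~\ref{sec:elements} presents the three lemmas on which they rest. Section~\ref{sec:discussion} describes the matching counter-examples and the two extensions. The proofs are given in the appendices.

\section{Theoretical guarantees}\label{sec:theory}

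\begin{theorem}\label{th:main}
Let $\A$ be an $M\times N$ matrix of filters of any length $L\geq2$, and suppose that
\begin{equation}\label{eq:load}
D:=\max_i\big(2K_i-\max(\nu_i,2)\big)<q.
\end{equation}
Then $\A$ is identifiable, and every $\tA\not\equiv\A$ that matches $\A$ satisfies
\[
\lo{\tA}\geq\lo{\A}+q-D.
\]
\end{theorem}

The filters may overlap, cancel each other, coincide or vanish. We have $D\leq2\max_iK_i-2$, and $D\leq N(2k-1)$ if the filters are $k$-sparse with $k\geq1$. Hence each of the two conditions
\begin{equation}\label{eq:simple}
\max_iK_i\leq\lceil q/2\rceil,\qquad\qquad N(2k-1)<q
\end{equation}
implies~\eqref{eq:load}. The first one is the exact threshold.

\begin{theorem}\label{th:exact}
Let $M\geq2$, $N\geq2$, $L\geq2$ and $K\geq0$ be integers. All $M\times N$ matrices of filters of length $L$ with at most $K$ taps per channel are identifiable if, and only if,
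\[
K\leq\lceil q/2\rceil.
\]
\end{theorem}

To compare with~\eqref{eq:old}, let $\kappa=\kappa(M,N,L)$ be the largest integer $k\in\{0,\dots,L\}$ such that all $M\times N$ matrices of $k$-sparse filters are identifiable.

\begin{theorem}\label{th:perfilter}
For all $M$, $N$ and $L$,
\begin{equation}\label{eq:kappa}
\kappa\geq\Big\lfloor\frac{q+N-1}{2N}\Big\rfloor.
\end{equation}
In the other direction:
\begin{enumerate}
\item[(a)] if $M\geq2$ and $N=2$, then~\eqref{eq:kappa} is an equality;
\item[(b)] if $M\geq2$, $q$ is odd and $N\geq3$ divides $q+1$, then $\kappa<(q+1)/N$;
\item[(c)] if $M\geq1$ and $N$ divides $q-1$, then $\kappa<2(q-1)/N$.
\end{enumerate}
\end{theorem}

By Dirichlet's theorem there are infinitely many primes congruent to $-1$ modulo $N$. So, for $M\geq2$, the best constant that can replace $\alpha(N)$ in~\eqref{eq:old} lies between $1/(2N)$ and $1/N$, even if only large primes $L$ are considered. Table~\ref{tab} evaluates the bounds for a length used in the experiments of~\cite{BSBG}.

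\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
Number of sources $N$&2&3&4&6&12&22\\\hline
Largest $k$ covered by~\eqref{eq:old}&32&16&10&5&1&0\\
Largest $k$ covered by~\eqref{eq:kappa}&33&22&16&11&5&3\\
A counter-example exists for $k=$&34&34&33&22&11&6
\end{tabular}
\caption{Taps per filter for $L=131$ and $M\geq2$. The exact threshold per channel is $66$ taps for every $N$.}
\label{tab}
\end{table}

\section{Main elements of the proof of Theorem~\ref{th:main}}\label{sec:elements}

The argument of~\cite{BSBG} looks for one global permutation that agrees often with the $\sigma_\omega$ on every source. It is shown there that the resulting proportion $2\alpha(N)$ is optimal, so the factor $N^2$ is inherent to this approach. Our proof selects no global permutation. It cancels what $\A$ and $\tA$ have in common, and bounds the number of frequencies at which the remainder can go unnoticed.

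\subsection{Collisions between two filters}

For $Z\subset\Z_L$ and $u,v\in\C^L$, define
\[
\rho(Z):=\frac qL\,\sharp Z,\qquad c(u,v):=\rho\big(\{\omega:\F u[\omega]=\F v[\omega]\}\big).
\]
Note that $\rho(\Z_L)=q$, and that $\rho$ is the counting measure if $L$ is prime. Meshulam's uncertainty principle~\cite{Meshulam}, which extends that of Tao, has the following consequence.

\begin{lemma}\label{le:collision}
If $u\neq v$, then $c(u,v)\leq\lo u+\lo v-1$.
\end{lemma}

\subsection{An uncertainty principle for unordered filters}

Averaging over all pairs of filters extends Lemma~\ref{le:collision} to unordered lists, with no factor depending on their length. This refines the pigeonhole count of~\cite{Koka1,Koka2}.

\begin{lemma}\label{le:row}
Let $n\geq1$ and $x_1,\dots,x_n,y_1,\dots,y_n\in\C^L$, with $x_j\neq y_l$ for all $j,l$. Suppose that the lists $(\F x_j[\omega])_j$ and $(\F y_j[\omega])_j$ agree up to order for every $\omega\in Z$. Then
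\[
\rho(Z)\leq\frac1n\sum_{j,l}c(x_j,y_l)\leq\sum_j\big(\lo{x_j}+\lo{y_j}-1\big).
\]
\end{lemma}

Under~\eqref{eq:load}, this forces each row of a sparsest solution to be a rearrangement of the corresponding row of $\A$.

\subsection{Aligning the channels}

It remains to exclude that different rows are rearranged in incompatible ways. One could apply the same averaging to whole columns, but two columns may differ in one row only, and this row varies with the pair. The resulting bound would involve $\sum_iK_i$ instead of $\max_iK_i$. To avoid this loss we pass to a minimal set of channels on which the two matrices differ.

\begin{definition}
A \emph{discrepancy} on $r\geq1$ channels is a finitely supported function $\mu:(\C^L)^r\to\Z$. It is \emph{invisible} at $\omega$ if, for every $z\in\C^r$,
\[
\sum_{x\,:\,(\F x_1[\omega],\dots,\F x_r[\omega])=z}\mu(x)=0.
\]
The set of such frequencies is denoted $Z(\mu)$. The discrepancy is \emph{balanced} if its sum over any one coordinate, the others being fixed, is always zero.
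\end{definition}

\begin{lemma}\label{le:balanced}
Let $\mu\neq0$ be a balanced discrepancy supported in $X_1\times\dots\times X_r$, where $X_i\subset\C^L$. Let $w_i:X_i\to[0,\infty)$ be weights such that
\begin{equation}\label{eq:weights}
c(u,v)\leq w_i(u)+w_i(v)\qquad\text{for all distinct }u,v\in X_i,
\end{equation}
and put $W_i:=\sum_x|\mu(x)|\,w_i(x_i)$. Then $\sum_x|\mu(x)|\geq2^r$ and
\begin{equation}\label{eq:balanced}
\rho(Z(\mu))\leq2^{1-r}\sum_{i=1}^rW_i.
\end{equation}
\end{lemma}

The first conclusion is a familiar property of null designs, see Frankl and Pach~\cite{FP}. The second one is the key estimate. Since $r2^{1-r}\leq1$, it bounds $\rho(Z(\mu))$ by the weight of the heaviest single channel.

\section{Discussion}\label{sec:discussion}

\subsection{Can one more tap be allowed?}

Two sources and two channels are enough to show that it cannot.

\begin{lemma}\label{le:sharp}
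For every $L\geq2$ there are matching $2\times2$ matrices $\tA\not\equiv\A$ such that each row of $\tA$ is a rearrangement of the same row of $\A$, each row has at most $\lceil q/2\rceil+1$ taps, and each filter has at most $\lfloor(q+1)/4\rfloor+1$ taps.
\end{lemma}

The two matrices contain the same filters, so no $\ell^p$ criterion can separate them. The construction starts from two filters whose spectra vanish on complementary sets, as in~\cite[Proposition~1]{Koka1}, and places them in different channels. The lemma also explains the failure for even lengths observed in~\cite{BSBG}: the worst case depends on $L$ only through its smallest prime factor.

\subsection{Must each filter be sparser when there are more sources?}

Lemma~\ref{le:sharp} concentrates the taps on two sources. It leaves open the possibility that, for large prime $L$, every filter could have a small but fixed proportion of nonzero taps, regardless of $N$. Two arithmetic constructions exclude this.

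\begin{lemma}\label{le:conic}
If $q$ is odd and $N\geq3$ divides $q+1$, there are matching $2\times N$ matrices $\tA\not\equiv\A$ of $\frac{q+1}N$-sparse filters such that each row of $\tA$ is a rearrangement of the same row of $\A$.
\end{lemma}

\begin{lemma}\label{le:gauss}
If $N\geq2$ divides $q-1$, there are matching $1\times N$ matrices $\tA\not\equiv\A$ such that the filters of $\A$ are $\frac{2(q-1)}N$-sparse and $\lo{\tA}\leq2N\leq\lo{\A}$.
\end{lemma}

Lemma~\ref{le:conic} uses the reflections of a circle over a finite field, in the spirit of the regular polygons that produce ambiguities in discrete tomography~\cite{GG}. Lemma~\ref{le:gauss} uses the classical Gauss periods. A barrier of the same order is known for the list recovery of Reed--Solomon codes~\cite{GR}.

\subsection{Are all the frequencies needed?}

Some bins may be unusable, for instance because the sources have no energy there. The proof of Theorem~\ref{th:main} covers this situation.

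\begin{theorem}\label{th:partial}
If $\max_i(2K_i-\nu_i)<\rho(\Omega)$, then $\A$ is identifiable from $\Omega$. Moreover, let $L$ be prime, $\Omega\neq\Z_L$ and $K\geq1$. Then all $M\times N$ matrices with at most $K$ taps per channel are identifiable from $\Omega$ if, and only if, $\sharp\Omega\geq2K$.
\end{theorem}

The necessity of $2K$ bins is proved without permuting anything. Under a budget of taps per channel, not knowing the permutations therefore costs no additional frequency.

\subsection{What happens for random filters?}

For random coefficients, only one obstruction survives. Let $\Gamma_{ij}\subset\Z_L$ be prescribed supports. We say that two columns $n\neq n'$ are \emph{twins} if $\Gamma_{in}=\Gamma_{in'}$ for all $i$, these sets are not all empty, and there is a shift $\tau\neq0$ such that $\Gamma_{in}+\tau=\Gamma_{in}$ for all $i$.

\begin{theorem}\label{th:random}
Let $L\geq2$ be arbitrary. Suppose that $a_{ij}$ vanishes outside $\Gamma_{ij}$ and that the remaining coefficients, real or complex, have a joint density. Then $\A$ is identifiable with probability one if there are no twins, and with probability zero otherwise.
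\end{theorem}

\begin{coro}\label{cor:random}
Draw the supports at random, then independent Gaussian coefficients on them. Let $P$ be the probability that $\A$ is not identifiable.
\begin{enumerate}
\item[(a)] If the supports are independent and uniform among the sets of size $k$, then $P\leq\binom N2\binom Lk^{-M}$. If moreover $k$ and $L$ are coprime, then $P=0$.
\item[(b)] If each tap is present independently with probability $\gamma$, then $P\leq\binom N2e^{-2\gamma(1-\gamma)ML}$.
\end{enumerate}
\end{coro}

For fixed $N$ and $\beta>0$, we get $P=O(L^{-\beta})$ in model (a) for all $\beta\leq k\leq L-\beta$. In model (b) with $\gamma=k/L$, the same holds for $\beta\log L\leq k\leq L-\beta\log L$. This gives the conclusion conjectured in~\cite[Section~4.3]{BSBG}, and extends it from $k$ of order $L/\log L$ to almost full filters. Some lower bound on $k$ has to be added to the conjecture. Indeed, in model (a) with $k=2$ and $L$ even, all the supports of the first two columns equal $\{0,L/2\}$ with probability at least $L^{-4M}$, and these columns are then twins.

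\section{Conclusions}

With at least two channels, the permutation problem is well posed up to exactly $\lceil q/2\rceil$ taps per channel, whatever the number of sources. Measured per filter, the best guarantee valid for all prime lengths is of order $L/N$ rather than $L/N^2$. With random coefficients, almost no sparsity is needed.

Two constants are not determined here. For $M\geq2$ and $N\geq3$, a factor of two remains between the bounds on the best per-filter constant. For $M=1$, the threshold on the total number of taps is only located between $\lceil q/2\rceil$ and $q+1$ (Appendix~\ref{app:sharp}). Finally, these results concern uniqueness from exact data. They provide neither an efficient algorithm nor stability to noise, and they do not address the scaling ambiguity.

\appendix

\section{Proof of Lemmata~\ref{le:collision}, \ref{le:row} and~\ref{le:balanced}}

We use the following result, stated for cyclic groups.

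\begin{theorem}[Meshulam~{\cite[Theorem~1.2]{Meshulam}}]
Let $d_1<d_2$ be consecutive divisors of $L$, and let $f\in\C^L$ satisfy $d_1\leq\lo f\leq d_2$. Then
\[
\lo{\F f}\geq\frac L{d_1d_2}\big(d_1+d_2-\lo f\big).
\]
\end{theorem}

\begin{proof}[Proof (Lemma~\ref{le:collision})]
Let $s:=\lo{u-v}$, so that $1\leq s\leq\lo u+\lo v$. If $s>q$, then $c(u,v)\leq q\leq s-1$. If $s\leq q$, apply the theorem with $d_1=1$ and $d_2=q$. The number of zeros of $\F(u-v)$ is at most $L-\frac Lq(q+1-s)=\frac Lq(s-1)$, so again $c(u,v)\leq s-1$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{le:row})]
For each $\omega\in Z$, at least $n$ pairs $(j,l)$ satisfy $\F x_j[\omega]=\F y_l[\omega]$. Summing over $\omega$ gives $n\rho(Z)\leq\sum_{j,l}c(x_j,y_l)$. The second inequality follows from Lemma~\ref{le:collision}, since each $x_j$ and each $y_l$ appears in $n$ of the $n^2$ pairs.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{le:balanced})]
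We argue by induction on $r$.

If $r=1$, the values of $\mu$ sum to zero. List the points where $\mu>0$ as $x_1,\dots,x_n$ and those where $\mu<0$ as $y_1,\dots,y_n$, repeating each point according to the value of $|\mu|$. Then $\sum|\mu|=2n\geq2$. By the first inequality of Lemma~\ref{le:row} and by~\eqref{eq:weights},
\[
\rho(Z(\mu))\leq\frac1n\sum_{j,l}\big(w_1(x_j)+w_1(y_l)\big)=W_1.
\]

Let $r\geq2$. Number the channels so that $W_1$ is the smallest of the $W_i$, and put $W':=W_2+\dots+W_r\geq W_1$. Let $u_1,\dots,u_d$ be the distinct first coordinates of the points of the support of $\mu$. Since the sums of $\mu$ over the first coordinate vanish, $d\geq2$.

Each slice $\mu_s:=\mu(u_s,\cdot)$ is a nonzero balanced discrepancy on $r-1$ channels. By induction $\sum|\mu_s|\geq2^{r-1}$. It follows that $\sum|\mu|\geq2^r$ and, because the weights are nonnegative, that
\begin{equation}\label{eq:first}
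\sum_{s=1}^dw_1(u_s)\leq2^{1-r}W_1.
\end{equation}
Applying~\eqref{eq:balanced} to each slice and summing over $s$, we also get
\begin{equation}\label{eq:slices}
\sum_{s=1}^d\rho(Z(\mu_s))\leq2^{2-r}W'.
\end{equation}

Fix $s$ and let $\omega\in Z(\mu)$. Suppose that $\F u_s[\omega]\neq\F u_t[\omega]$ for all $t\neq s$. Then the invisibility conditions with $z_1=\F u_s[\omega]$ involve the slice $\mu_s$ alone, and they say that $\omega\in Z(\mu_s)$. Consequently
\[
\rho(Z(\mu))\leq\sum_{t\neq s}c(u_s,u_t)+\rho(Z(\mu_s)).
\]
We sum over $s$ and use~\eqref{eq:weights}, \eqref{eq:first} and~\eqref{eq:slices}:
\[
d\,\rho(Z(\mu))\leq2(d-1)\sum_sw_1(u_s)+2^{2-r}W'\leq2^{2-r}\big((d-1)W_1+W'\big).
\]
Since $W'\geq W_1$ and $d\geq2$, we conclude that
\[
\rho(Z(\mu))\leq2^{2-r}\Big(W_1+\frac{W'-W_1}d\Big)\leq2^{1-r}(W_1+W').\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

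We prove Theorem~\ref{th:main} together with the first assertion of Theorem~\ref{th:partial}. For the former, set $\Omega:=\Z_L$ and $D_i:=2K_i-\max(\nu_i,2)$. For the latter, set $D_i:=2K_i-\nu_i$. In both cases $\rho(\Omega)>0$, and $\rho(\Omega)>D_i$ for every $i$. Let $\tA\not\equiv\A$ match $\A$ on $\Omega$, and put $\tilde K_i:=\sum_j\lo{\ta_{ij}}$.

\paragraph{Step 1: a row that is not a rearrangement has more taps.}
Suppose that row $i$ of $\tA$ is not a rearrangement of row $i$ of $\A$. As long as the two rows have a filter in common, delete one copy of it from each. There remain filters $x_1,\dots,x_n$ of $\A$ and $y_1,\dots,y_n$ of $\tA$, with $n\geq1$ and $x_j\neq y_l$ for all $j,l$. Their Fourier coefficients still agree up to order at each $\omega\in\Omega$. By Lemma~\ref{le:row},
\[
\tilde K_i-K_i=\sum_j\big(\lo{y_j}-\lo{x_j}\big)\geq\rho(\Omega)-S,\qquad S:=\sum_{j=1}^n\big(2\lo{x_j}-1\big).
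\]
The quantity $2\lo u-1$ is positive for $u\neq0$ and negative for $u=0$. So $S$ is at most its sum over the nonzero filters of row $i$ of $\A$, that is, $S\leq2K_i-\nu_i$.

If $\Omega=\Z_L$, then $n\geq2$, because $n=1$ would give $\F x_1=\F y_1$. In that case we also have $S\leq2K_i-n\leq2K_i-2$. Thus $S\leq D_i$ in both settings, and
\begin{equation}\label{eq:gap}
\tilde K_i-K_i\geq\rho(\Omega)-D_i>0.
\end{equation}

\paragraph{Step 2: there is such a row.}
Suppose that every row of $\tA$ is a rearrangement of the same row of $\A$. For $I\subset\{1,\dots,M\}$ and $x\in(\C^L)^I$, define
\[
\mu_I(x):=\sharp\{j:(a_{ij})_{i\in I}=x\}-\sharp\{j:(\ta_{ij})_{i\in I}=x\}.
\]
We have $\mu_\emptyset=N-N=0$, while $\mu_{\{1,\dots,M\}}\neq0$ because $\tA\not\equiv\A$. Choose $I$ minimal for inclusion with $\mu_I\neq0$, and let $r:=\sharp I\geq1$. Summing $\mu_I$ over the coordinate $i$ gives $\mu_{I\setminus\{i\}}=0$, so $\mu_I$ is balanced. The permutation $\sigma_\omega$ in~\eqref{eq:match} is common to all channels, so $\Omega\subset Z(\mu_I)$.

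Let $X_i$ be the set of filters occurring in row $i$, which is the same for both matrices. Put $w_i(0):=0$, and $w_i(u):=\lo u-\frac12$ for $u\neq0$. We make one exception: in the setting of Theorem~\ref{th:main}, if $\nu_i=1$, then $X_i=\{0,u\}$ and we put $w_i(u):=\lo u-1$. These weights are nonnegative, and they satisfy~\eqref{eq:weights} by Lemma~\ref{le:collision}. For $i\in I$,
\[
W_i\leq\sum_jw_i(a_{ij})+\sum_jw_i(\ta_{ij})=2\sum_jw_i(a_{ij}).
\]
The right-hand side equals $D_i$ if $\nu_i\geq1$, and $0$ if $\nu_i=0$. Hence $W_i<\rho(\Omega)$, and Lemma~\ref{le:balanced} gives
\[
\rho(\Omega)\leq\rho(Z(\mu_I))\leq r2^{1-r}\max_{i\in I}W_i<\rho(\Omega),
\]
a contradiction.

\paragraph{Conclusion.}
Every row satisfies either $\tilde K_i=K_i$ or~\eqref{eq:gap}, and at least one satisfies~\eqref{eq:gap}. Summing over the rows gives $\lo{\tA}-\lo{\A}\geq\rho(\Omega)-\max_iD_i>0$.\qed

\section{Proof of Lemmata~\ref{le:sharp}, \ref{le:conic} and~\ref{le:gauss}}

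\subsection{Elementary constructions}\label{app:tools}

\emph{Prescribed zeros.} If $Z\subsetneq\Z_L$, the polynomial $\prod_{\omega\in Z}(X-e^{-2\pi\mathrm i\omega/L})$ has degree less than $L$. Its coefficients form a nonzero filter with at most $\sharp Z+1$ taps, whose Fourier transform vanishes on $Z$.

\emph{Splitting.} By cutting its support in two, any filter $u$ can be written as $u=u_1-u_2$ with $\lo{u_1}=\lceil\lo u/2\rceil$ and $\lo{u_2}=\lfloor\lo u/2\rfloor$.

\emph{Upsampling.} To $u\in\C^q$ associate the filter of length $L$ equal to $u[t]$ at time $tL/q$, for $0\leq t<q$, and to zero elsewhere. This map is injective and preserves the number of taps. The Fourier coefficient of the new filter at $\omega$ is that of $u$ at $\omega\bmod q$, so matching is preserved too.

It therefore suffices to prove the three lemmas for $L=q$, which we assume in the rest of this appendix. We identify $\Z_q$ with the field $\mathbb F_q$, write $\psi(t):=e^{-2\pi\mathrm it/q}$, and denote by $\delta_t$ the unit impulse at time $t$.

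\subsection{Proof of Lemma~\ref{le:sharp}}\label{app:sharp}

Choose $Z\subset\Z_q$ with $\sharp Z=\lceil q/2\rceil$. Both $Z$ and its complement are proper subsets. So there are nonzero filters $u,v$ with at most $\lceil q/2\rceil+1$ taps each, such that $\F u=0$ on $Z$ and $\F v=0$ outside $Z$. Split them as $u=u_1-u_2$ and $v=v_1-v_2$, and set
\[
\A:=\begin{pmatrix}u_1&u_2\\v_1&v_2\end{pmatrix},\qquad
\tA:=\begin{pmatrix}u_1&u_2\\v_2&v_1\end{pmatrix}.
\]
Outside $Z$ we have $\F v_1=\F v_2$, so~\eqref{eq:match} holds with the identity. On $Z$ we have $\F u_1=\F u_2$, so it holds with the transposition. Since $u_1\neq u_2$ and $v_1\neq v_2$, the first column of $\tA$ is not a column of $\A$.

Finally, $k:=\lfloor(q+1)/4\rfloor+1$ satisfies $4k\geq q+2$. Hence $2k\geq\lceil q/2\rceil+1$, and the four filters are $k$-sparse.\qed

\medskip
With the same $u$ and $v$, the single row $(u,\ v)$ has at most $q+2$ taps. It is matched by $(u+v,\ 0)$, which is not equivalent to it and has no more taps. This is the example of~\cite[Proposition~1]{Koka1}, and it gives the upper bound for $M=1$ quoted in the conclusions.

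\subsection{Proof of Lemma~\ref{le:conic}}

In the field $\mathbb F_{q^2}$, write $\bar z:=z^q$ and $\Tr z:=z+\bar z\in\mathbb F_q$. Let $\theta$ be a square root of a non-square of $\mathbb F_q$, so that $\theta\notin\mathbb F_q$ and $\bar\theta=-\theta$. The circle $U:=\{v:v\bar v=1\}$ is a cyclic group of order $q+1$. Let $G$ be its subgroup of index $N$. For each coset $C\in U/G$, define the $\frac{q+1}N$-sparse filter
\[
f_C:=\sum_{v\in C}\psi\big(\Tr(v\theta)\big)\,\delta_{\Tr v}.
\]
Since the trace is $\mathbb F_q$-linear,
\[
\F f_C[\omega]=\sum_{v\in C}\psi\big(\Tr(v(\omega+\theta))\big).
\]

\paragraph{A reflection at every frequency.}
For $\omega\in\mathbb F_q$, the elements $\omega+\theta$ and $\omega-\theta$ are nonzero and conjugate. So $\lambda_\omega:=(\omega-\theta)/(\omega+\theta)$ belongs to $U$. For $v\in U$,
\[
\lambda_\omega v^{-1}(\omega+\theta)=\bar v\,(\omega-\theta)=\overline{v(\omega+\theta)}.
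\]
Conjugate elements have the same trace, hence
\begin{equation}\label{eq:reflection}
\F f_C[\omega]=\F f_{\lambda_\omega C^{-1}}[\omega]\qquad\text{for all $C$ and $\omega$}.
\end{equation}

\paragraph{The $N$ filters are distinct.}
An element of $U$ with trace $t$ is a root of $X^2-tX+1$. So two elements of $U$ with the same trace are equal or inverse. For $t\in\Tr C$, the coefficient $f_C[t]$ is thus a sum of one or two $q$-th roots of unity, and it is nonzero because $q$ is odd. The support of $f_C$ is therefore $\Tr C$, and $f_C=f_{C'}$ forces $C'=C$ or $C'=C^{-1}$.

Suppose that $C\neq C^{-1}$ and take $v\in C$. Then $\bar v=v^{-1}\notin C$, so $b:=\Tr(v\theta)=\theta(v-\bar v)\neq0$. At time $\Tr v$, the filters $f_C$ and $f_{C^{-1}}$ take the values $\psi(b)$ and $\psi(-b)$, which differ because $q$ is odd.

\paragraph{The two matrices.}
Let $g$ generate $U/G$. Index the columns by $C\in U/G$ and set
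\[
\A:=\begin{pmatrix}f_C\\f_{gC}\end{pmatrix}_{C},\qquad
\tA:=\begin{pmatrix}f_C\\f_{g^{-1}C}\end{pmatrix}_{C}.
\]
Each row of each matrix contains every $f_C$ once. The map $\sigma_\omega(C):=\lambda_\omega C^{-1}$ is a permutation of $U/G$, and $\sigma_\omega(g^{-1}C)=g\,\sigma_\omega(C)$. By~\eqref{eq:reflection}, column $C$ of $\tA$ and column $\sigma_\omega(C)$ of $\A$ have the same Fourier coefficients at $\omega$. So $\tA$ matches $\A$.

As the filters are distinct, a column common to $\A$ and $\tA$ would give $gC=g^{-1}C$ for some $C$. This is impossible, since $g$ has order $N\geq3$.\qed

\subsection{Proof of Lemma~\ref{le:gauss}}

Let $H$ be the subgroup of index $N$ of $\mathbb F_q^*$. For each coset $C$ of $H$, let $\mathbf 1_C$ be its indicator function and $\eta_C:=\sum_{t\in C}\psi(t)$ its Gauss period. With $h:=\delta_0-\delta_1$ and $\star$ the circular convolution, set
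\[
a_C:=h\star\mathbf 1_C,\qquad\ta_C:=\eta_C\,h.
\]
All these filters have a zero Fourier coefficient at $\omega=0$. For $\omega\neq0$,
\[
\F a_C[\omega]=\F h[\omega]\,\eta_{\omega C}=\F\ta_{\omega C}[\omega],
\]
and $C\mapsto\omega C$ permutes the cosets. So the rows $\A=(a_C)_C$ and $\tA=(\ta_C)_C$ match.

Only constant vectors are annihilated by convolution with $h$. Since $C$ is a nonempty proper subset of $\mathbb F_q^*$, the vector $\mathbf 1_C-\eta\delta_0$ is not constant for any $\eta\in\C$. Hence $a_C$ is not a multiple of $h$, which shows both that $\tA\not\equiv\A$ and that $a_C\neq0$. The coefficients of $a_C$ sum to zero, so $2\leq\lo{a_C}\leq2(q-1)/N$, whereas $\lo{\ta_C}\leq2$.\qed

\section{Proof of Theorems~\ref{th:exact}, \ref{th:perfilter} and~\ref{th:partial}}

The sufficiency in Theorem~\ref{th:exact} and the bound~\eqref{eq:kappa} follow from Theorem~\ref{th:main} and the two conditions~\eqref{eq:simple}.

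For the converse statements, append zero rows and zero columns to the examples. This preserves matching and the numbers of taps, and two different multisets of columns remain different. Lemma~\ref{le:sharp} then gives the necessity in Theorem~\ref{th:exact} and part (a) of Theorem~\ref{th:perfilter}. Lemmata~\ref{le:conic} and~\ref{le:gauss} give parts (b) and (c).

The first assertion of Theorem~\ref{th:partial} was proved in Appendix~\ref{app:main}. For prime $L$ it shows that $\sharp\Omega\geq2K$ is sufficient, because $2K_i-\nu_i\leq2K-1$. Conversely, let $\Omega\neq\Z_L$ with $\sharp\Omega<2K$. By Appendix~\ref{app:tools}, there are filters $u_1\neq u_2$ with $\lo{u_2}\leq\lo{u_1}\leq K$ and $\F u_1=\F u_2$ on $\Omega$. Take $a_{11}:=u_1$, $\ta_{11}:=u_2$, and all other filters zero. Then $\tA\not\equiv\A$ matches $\A$ on $\Omega$, and $\lo{\tA}\leq\lo{\A}$.\qed

\section{Proof of Theorem~\ref{th:random} and Corollary~\ref{cor:random}}

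\begin{proof}[Proof (Theorem~\ref{th:random})]
Fix permutations $(\sigma_\omega)_{\omega\in\Z_L}$ and define $\tA$ by~\eqref{eq:match}. Let $h_{jn}$ be the filter whose Fourier transform is the indicator function of $\{\omega:\sigma_\omega(j)=n\}$, and let $H_{jn}$ be its support. The numbers
\[
B_{jn}:=h_{jn}[0]=\frac1L\,\sharp\{\omega:\sigma_\omega(j)=n\}
\]
form the bi-stochastic matrix considered in~\cite{BSBG}. We have
\[
\ta_{ij}[t]=\sum_n\sum_{s\in\Gamma_{in}}h_{jn}[t-s]\,a_{in}[s].
\]
This linear form in the random coefficients is not identically zero exactly when $t$ belongs to
\[
\tilde\Gamma_{ij}:=\bigcup_n(H_{jn}+\Gamma_{in}).
\]
A nonzero linear form vanishes with probability zero, and there are finitely many choices of permutations. So, almost surely and for all these choices at once, $a_{ij}$ has support $\Gamma_{ij}$ and $\ta_{ij}$ has support $\tilde\Gamma_{ij}$. We work on this event.

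If $B_{jn}>0$, then $0\in H_{jn}$, so $\Gamma_{in}\subset\tilde\Gamma_{ij}$ for all $i$. By bi-stochasticity,
\[
\lo{\tA}-\lo{\A}=\sum_{i,j,n}B_{jn}\big(\sharp\tilde\Gamma_{ij}-\sharp\Gamma_{in}\big),
\]
and every term is nonnegative.

Suppose that there are no twins and that $\lo{\tA}\leq\lo{\A}$. Then $\tilde\Gamma_{ij}=\Gamma_{in}$ for all $i$ whenever $B_{jn}>0$. Let $n$ index a nonzero column of $\A$, and assume that $0<B_{jn}<1$ for some $j$. There is then $n'\neq n$ with $B_{jn'}>0$, so $\Gamma_{in'}=\Gamma_{in}$ for all $i$. Moreover $\F h_{jn}$ is not constant, so $H_{jn}$ contains some $\tau\neq0$. For all $i$ we get $\Gamma_{in}+\tau\subset\tilde\Gamma_{ij}=\Gamma_{in}$, with equality by cardinality. This makes $n$ and $n'$ twins, a contradiction.

Hence each nonzero column $n$ has an index $j$ with $B_{jn}=1$, and column $j$ of $\tA$ equals column $n$ of $\A$. Distinct $n$ have distinct $j$. These columns already account for $\lo{\A}$ taps, so the other columns of $\tA$ vanish and $\tA\equiv\A$.

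Conversely, let $n,n'$ be twins with shift $\tau$. Let $\Pi$ be the operator that averages a filter over its shifts by the multiples of $\tau$. It multiplies the Fourier transform by the indicator function of $\{\omega:\omega\tau=0\text{ in }\Z_L\}$. Exchanging the two columns on this set of frequencies gives
\[
\ta_{in}=a_{in}-\Pi d_i,\qquad\ta_{in'}=a_{in'}+\Pi d_i,\qquad d_i:=a_{in}-a_{in'}.
\]
These filters are supported in $\Gamma_{in}$, so $\lo{\tA}\leq\lo{\A}$. If $\tA\equiv\A$, then either $\Pi d_i=0$ for all $i$ or $\Pi d_i=d_i$ for all $i$. For a channel with $\Gamma_{in}\neq\emptyset$, both are nontrivial linear conditions on the coefficients, because neither holds when $d_i$ is an impulse. They therefore have probability zero.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:random})]
By Theorem~\ref{th:random}, $P$ is the probability that there are twins. Two given columns have the same supports with probability $\binom Lk^{-M}$ in model (a), and with probability $(1-2\gamma(1-\gamma))^{ML}\leq e^{-2\gamma(1-\gamma)ML}$ in model (b). A union bound over the pairs of columns gives both estimates. If a set of size $k$ is invariant under a shift $\tau\neq0$, the order of $\tau$ in $\Z_L$ is greater than one and divides both $k$ and $L$. So there are no twins when $k$ and $L$ are coprime.
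\end{proof}

\end{document}
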